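# Bouligand Influence Functions of Support Vector Machines without Assumptions on the Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Christmann and Van Messem (2008) proved that support vector machines with non-smooth losses have a bounded Bouligand influence function (BIF) under a strong differentiability condition. They asked whether the assumptions on the distributions can be dropped. We show that kernel quantile regression has a bounded BIF at every distribution, in all directions and for almost every quantile level if and only if the Hilbert space is closed under absolute values and these do not increase the norm. The Laplace kernel on the line has this property. For it we also treat the $\underline\varepsilon$-insensitive loss, and we obtain an integrated bound on the BIF which is free of the regularization parameter. The Gaussian kernel does not have the property, but for it bounded densities suffice, without any continuity. No moments, no second derivatives of the loss and no conditions on the contamination are needed.

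**Keywords:** Bouligand derivatives, influence function, quantile regression, robustness, support vector machines

## 1. Introduction

In non-parametric regression one predicts an output $Y$ from an input $X$ while knowing next to nothing about their joint distribution $\mathrm P$. A robustness theorem for this setting should therefore ask as little as possible of $\mathrm P$.

Throughout, $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$ are closed, and $k$ is a bounded continuous kernel on $\mathcal X$. Its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|)$, its feature map is $\Phi(x):=k(\cdot,x)$, and $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}$. A *loss* is a measurable function $L:\mathcal Y\times\mathbb R\to\mathbb R$ which is convex in the second argument and Lipschitz continuous in it with a uniform constant $|L|_1$. For $\lambda>0$, the support vector machine (SVM) $f=T(\mathrm P)$ is the unique minimizer in $\mathcal H$ of
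$$F(g):=\mathcal R_{\mathrm P}(g)+\lambda\|g\|^2,\qquad \mathcal R_{\mathrm P}(g):=\mathbb E_{\mathrm P}\big[L(Y,g(X))-L(Y,0)\big].\tag{1}$$
Subtracting $L(Y,0)$ makes moment conditions unnecessary (Christmann et al., 2009). Our main examples are the pinball loss $(t-y)^+-\tau(t-y)$ with quantile level $\tau\in(0,1)$, and the $\underline\varepsilon$-insensitive loss $(|y-t|-\underline\varepsilon)^+$.

The *Bouligand influence function* in the direction of a distribution $\mathrm Q$ is the limit in $\mathcal H$
$$\mathrm{BIF}(\mathrm Q;T,\mathrm P):=\lim_{\varepsilon\downarrow0}\frac{T((1-\varepsilon)\mathrm P+\varepsilon \mathrm Q)-T(\mathrm P)}{\varepsilon}.\tag{2}$$
For Dirac distributions $\mathrm Q$ it is the influence function of Hampel (1974). The quotients in (2) are known to be bounded (Christmann et al., 2009), so the difficulty is their convergence. For smooth losses this is well understood, see Christmann and Steinwart (2007) and Hable (2012), and Zhang et al. (2024) for constrained problems.

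Non-smooth losses were treated by Christmann and Van Messem (2008, Theorem 2). They assume first moments, a bound $\kappa_2$ on the second Bouligand derivative of $L$, and $\lambda>\frac12\kappa_2\|k\|_\infty^3$. They also assume that the first order condition, which involves both $\mathrm P$ and $\mathrm Q$, has a strong Bouligand derivative. For our two main examples they derive this from
$$\mathrm P(Y\in[t,t+a]\mid x)\le c\,a^{1+\xi},\qquad \xi>0,\tag{3}$$
for $t$ around $f(x)$, together with the same condition on $\mathrm Q$. Christmann and Hable (2010) also use (3). Splitting an interval into $n$ equal parts and letting $n\to\infty$ shows that (3) holds only where $Y$ has no conditional mass. Thus even Gaussian noise is excluded. Christmann and Van Messem ask whether their results hold without any assumption on $\mathrm P$ and $\mathrm Q$, and they show that their technique cannot give this.

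Variational analysis reduces the differentiability of minimizers to twice epi-differentiability of the objective (Do, 1992; Adly and Bourdin, 2018; Christof and Wachsmuth, 2020). We use this reduction, but it leaves open when the risk has that property. The infinite dimensional versions of Rademacher's theorem (Mignot, 1976; Aronszajn, 1976) do not decide the question either. Their exceptional sets can contain whole lines, and hence all values of a tuning parameter.

Ordinary quantiles suggest what to aim for. The influence function of a quantile can fail to exist at a given level. However, for every distribution it exists at almost every level, because monotone functions are differentiable almost everywhere. We determine the kernels for which the same is true of SVMs, and we give a sufficient condition for all other kernels.

The kernels in question are those satisfying the first criterion of Beurling and Deny (1958). For invertible Gram matrices this means that the inverses are M-matrices, compare Karlin and Rinott (1983). Such lattice structure was used for sensitivity analysis by Mignot (1976). It gives monotone dependence on parameters (Topkis, 1978), and in particular quantile curves that do not cross (Ghoshal and Chatterjee, 2026). Proving regularity for almost every member of a monotone family is an idea known from obstacle problems (Monneau, 2003).

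We need two derivatives of the loss. By convexity, the Bouligand derivative
$$\nabla_2^BL(y,t)(z)=\lim_{\varepsilon\downarrow0}\frac{L(y,t+\varepsilon z)-L(y,t)}{\varepsilon}$$
always exists. The second derivative of $L(y,\cdot)$ is a measure $m_y$ of mass at most $2|L|_1$. We call
$$M(A):=\int m_y\big(\{t:(x,t)\in A\}\big)\,d\mathrm P(x,y),\qquad A\subset\mathcal X\times\mathbb R\text{ Borel},$$
the *curvature measure* of $L$. For the pinball loss, $M=\mathrm P$.

Section 2 states the existence theorem and its converse. Section 3 applies them to Laplace, Gaussian and Matérn kernels, and Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2. Main Result

For a Borel measure $\nu$ on $\mathcal X$, possibly infinite, $\mathcal H\cap L_2(\nu)$ is a Hilbert space under
$$\langle g,h\rangle_\nu:=2\lambda\langle g,h\rangle+\int gh\,d\nu .$$

**Definition 1** *(i) We call $k$ an **M-kernel** if $|h|\in\mathcal H$ and $\big\||h|\big\|\le\|h\|$ for all $h\in\mathcal H$.*

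*(ii) Let $V$ be a closed subspace of $\mathcal H\cap L_2(\nu)$. The SVM has a **full BIF** at $\mathrm P$ with Hessian $(V,\nu)$ if, for every distribution $\mathrm Q$, the limit (2) exists and*
$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=\operatorname*{arg\,min}_{h\in V}\Big\{\tfrac12\langle h,h\rangle_\nu+2\lambda\langle f,h\rangle+\mathbb E_{\mathrm Q}\nabla_2^BL(Y,f(X))(h(X))\Big\}.\tag{4}$$

Given losses $L,\ell_1,\ell_2$, we consider three families of SVMs $f_\theta=T_\theta(\mathrm P)$ with a real parameter $\theta$.

- **(F1)** $L_\theta(y,t)=L(y,t)-\theta t$, with $\lambda>0$ fixed. An example of $\theta$ is the quantile level.
- **(F2)** $L_\theta(y,t)=\ell_1(y,t+\theta)+\ell_2(y,t-\theta)$, with $\lambda>0$ fixed. An example of $\theta$ is the width $\underline\varepsilon$.
- **(F3)** $L_\theta=L$ and $\lambda=\theta>0$.

**Theorem 2** *Let $\mathrm P$ be an arbitrary distribution on $\mathcal X\times\mathcal Y$. In each family, $\theta\mapsto f_\theta\in\mathcal H$ has a derivative $\dot f_\theta$ almost everywhere. Outside a Lebesgue null set of parameters $\theta$, the SVM $T_\theta$ has a full BIF at $\mathrm P$ in each of the following cases.*

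1. *The family is (F1) and $k$ is an M-kernel. In this case we also have, for all $\mathrm Q$,*
$$\big\|\mathrm{BIF}(\mathrm Q;T_\theta,\mathrm P)\big\|_{L_1(\mathrm P_X)}\le|L_\theta|_1\big(\mathbb E_{\mathrm P}\dot f_\theta(X)+\mathbb E_{\mathrm Q}\dot f_\theta(X)\big).\tag{5}$$

2. *The family is (F2), $k$ is an M-kernel, and $\int k(\cdot,x)\,d\rho(x)\equiv1$ for a finite measure $\rho$ with support $\mathcal X$.*

3. *The family is (F1) or (F3), $k$ is arbitrary, and $\theta$ satisfies*
$$\lim_{\delta\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}M\big(\{(x,t):|\dot f_\theta(x)|\le\delta,\ |t-f_\theta(x)|\le\varepsilon\}\big)=0.\tag{6}$$
*In this case $V=\mathcal H$ and $\nu$ is finite.*

*In all cases $\|\mathrm{BIF}(\mathrm Q;T_\theta,\mathrm P)\|\le\lambda^{-1}|L_\theta|_1\|k\|_\infty$ for all $\mathrm Q$.*

Parts 1 and 2 contain no condition on $\mathrm P$, $\mathrm Q$ or $\lambda$, and the null set does not depend on $\mathrm Q$. Condition (6) only limits the size of $M$ near inputs at which the fit does not move with $\theta$. It holds trivially if $|\dot f_\theta|$ is bounded away from zero on the support of $\mathrm P_X$.

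The class of kernels in part 1 cannot be enlarged.

**Theorem 3** *Let $\mathcal Y=\mathbb R$ and let $L$ be the pinball loss. The following are equivalent.*

1. *$k$ is an M-kernel.*
2. *For every $\mathrm P$, every $\lambda>0$ and almost every $\tau\in(0,1)$, the BIF exists in all directions.*

*If $k$ is not an M-kernel, then for every $\delta\in(0,1)$ there are a compactly supported $\mathrm P$ and a Dirac distribution $\mathrm Q$ such that (2) fails to exist for all $\tau\in(0,1-\delta]$ and all $\lambda\ge\delta$.*

Define $S^{-1}:\mathcal H\to V$ by $\langle S^{-1}g,h\rangle_\nu=\langle g,h\rangle$ for $h\in V$. If $V=\mathcal H$ and $\nu$ is finite, this is the inverse of
$$S=2\lambda\,\mathrm{id}_{\mathcal H}+\int\langle\Phi(x),\cdot\rangle\,\Phi(x)\,d\nu(x).\tag{7}$$
If $L(y,\cdot)$ is differentiable at $f(x)$ for $\mathrm Q$-almost all $(x,y)$, then (4) becomes
$$\mathrm{BIF}(\mathrm Q;T,\mathrm P)=-S^{-1}\big(2\lambda f+\mathbb E_{\mathrm Q}\,\partial_tL(Y,f(X))\,\Phi(X)\big),$$
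which has the form found by Christmann and Van Messem. Formula (4) also covers contamination placed on a kink of the loss. The subspace $V$ is needed because atoms of $Y$ can hold the fit in place.

**Remark 4** *(i) Suppose that a selection of subgradients of $F$ has a Fréchet derivative of the form (7) at $f$, with $\nu$ finite. This is part of what Theorem 2 of Christmann and Van Messem (2008) assumes. Then the SVM has a full BIF with Hessian $(\mathcal H,\nu)$, with no exceptional parameters. Their remaining hypotheses are not needed.*

*(ii) In general the null set cannot be removed. Let $\mathcal Y=\mathbb R$. For every $k\ne0$, $\lambda$ and $\tau$ there are $\mathrm P$ and $\mathrm Q$ for which the pinball SVM has no BIF.*

## 3. Examples

Examples of M-kernels are the Laplace kernel on the line and $\min\{x,x'\}$ on $[0,1]$. Another is $(I+\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of a finite weighted graph. We state the consequences for the first of these.

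**Corollary 5** *Let $\mathcal X\subset\mathbb R$ be closed, $k(x,x')=\exp(-|x-x'|/\gamma)$ with $\gamma>0$, and let $\mathrm P$ be arbitrary.*

1. *For every $\lambda>0$, the pinball SVM $T_\tau$ has a full BIF at $\mathrm P$ for almost every $\tau$. If $|Y|\le b$ holds $\mathrm P$-almost surely, then for all $\mathrm Q$*
$$\int_0^1\big\|\mathrm{BIF}(\mathrm Q;T_\tau,\mathrm P)\big\|_{L_1(\mathrm P_X)}\,d\tau\le4b.\tag{8}$$

2. *Let $\mathcal X$ be a compact interval. For every $\lambda>0$, the $\underline\varepsilon$-insensitive SVM has a full BIF at $\mathrm P$ for almost every $\underline\varepsilon>0$. If $\mathcal Y=\{-1,1\}$, the SVM with the hinge loss $(1-yt)^+$ has a full BIF at $\mathrm P$ for almost every $\lambda$.*

Discrete, censored, noise-free and singular responses are all included. The bound (8) depends neither on $\lambda$ nor on $\gamma$, whereas the usual bound is of order $1/\lambda$.

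If $\mathcal X$ has an interior point, the Gaussian kernel is not an M-kernel. Indeed, the elements of its Hilbert space are smooth, while $|\Phi(x)-\Phi(x')|$ has a kink between two nearby interior points $x\ne x'$. By Theorem 3, some assumption on $\mathrm P$ is then necessary. The next result shows that (3) with $\xi=0$ is enough if the inputs have a density.

**Corollary 6** *Let $L(y,t)=\psi(t-y)$ with $\psi$ convex and Lipschitz continuous. Assume that $\mathrm P_X$ has a Lebesgue density $\pi$, and that $Y$ has conditional densities $p(y|x)\le c(x)$ with $\mathbb E_{\mathrm P}c(X)<\infty$. Then $T_\theta$ has a full BIF at $\mathrm P$ for almost every $\theta$ in each of the following cases.*

1. *$k$ is a Gaussian kernel and the family is (F1).*
2. *$k$ is a Gaussian kernel, the family is (F3), and $0$ does not minimize $\mathcal R_{\mathrm P}$ in $\mathcal H$.*
3. *$\mathcal X=\mathbb R^d$, $k$ is the Matérn kernel with Fourier transform $(1+\gamma^2\|\omega\|_2^2)^{-m}$ for an integer $m>d/2$, the family is (F1), $\pi\in L_2(\mathbb R^d)$, and $c$ is bounded.*

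*The Hessian is given by $V=\mathcal H$ and*
$$d\nu(x)=D(x,f_\theta(x))\,d\mathrm P_X(x),\qquad D(x,t):=\int p(t-r|x)\,\psi''(dr).$$

Parts 1 and 2 apply, for example, whenever $\mathrm P$ has a bounded joint density and the inputs are bounded. For the pinball loss, (7) becomes
$$S=2\lambda\,\mathrm{id}_{\mathcal H}+\mathbb E_{\mathrm P}\,p(f(X)|X)\,\langle\Phi(X),\cdot\rangle\Phi(X).$$
The density term is familiar from linear quantile regression with continuous densities (Koenker, 2005). Under (3) it vanishes.

## 4. Discussion

For kernel quantile regression, the question of Christmann and Van Messem has the following answer. At a fixed level, some assumption on the distribution is always needed. At almost every level, all assumptions can be dropped exactly when the kernel is an M-kernel.

The proof rests on two observations. Where the fit moves with $\theta$, its graphs sweep through $\mathcal X\times\mathbb R$, and an arbitrary measure can be differentiated across almost all of them. Where the fit does not move, the comparison principle for M-kernels shows that small contaminations cannot move it to first order either. For other kernels the fit can stand still at a point merely because two effects cancel, and this produces the counterexample.

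M-kernels form a small class, and Theorem 3 shows that this restriction is inherent in the problem. The exceptional parameters depend on $\mathrm P$. For other kernels, we do not claim that the sufficient condition (6) is necessary.

## Appendix A. Proofs

### A.1 Proofs for the Results in Section 2

We often use the following facts. A bounded sequence in $\mathcal H$, or in a space $V$ as in Definition 1, which converges pointwise has its limit in that space and converges weakly. A weakly convergent sequence in $\mathcal H$ converges pointwise and boundedly. It also converges uniformly on compact sets, since $\Phi$ is continuous.

#### A.1.1 Second order difference quotients

Consider the set of all $\mathbb E_{\mathrm P}s(X,Y)\Phi(X)$, where $s$ is measurable and $s(x,y)$ is a subgradient of $L(y,\cdot)$ at $f(x)$. It is the linear image of a convex, weakly compact subset of $L_2(\mathrm P)$. Its support function is the directional derivative $h\mapsto\mathcal R_{\mathrm P}'(f;h)$, which is at least $-2\lambda\langle f,h\rangle$ by optimality. Hence we obtain the well-known representation
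$$2\lambda f=-\mathbb E_{\mathrm P}\,s(X,Y)\Phi(X)\tag{9}$$
for one such $s$. For $\varepsilon>0$ put
$$J_\varepsilon(h):=\varepsilon^{-2}\big(F(f+\varepsilon h)-F(f)\big)=\lambda\|h\|^2+q_\varepsilon(h).$$
By (9),
$$q_\varepsilon(h)=\varepsilon^{-2}\,\mathbb E_{\mathrm P}\big[L(Y,f(X)+\varepsilon h(X))-L(Y,f(X))-\varepsilon s(X,Y)h(X)\big]\ge0 .$$

Let $\Delta(r,z):=|z-r|$ if $r$ lies strictly between $0$ and $z$, and $\Delta(r,z):=0$ otherwise. This function is 1-Lipschitz in $z$, is continuous where $r\ne0$, and satisfies $\int\Delta(r,z)\,dr=z^2/2$. Let $M_\varepsilon$ be the image of $\varepsilon^{-1}M$ under $(x,t)\mapsto(x,(t-f(x))/\varepsilon)$. Taylor's formula for convex functions reads
$$L(y,u+z)-L(y,u)-\nabla_2^BL(y,u)(z)=\int\Delta(t-u,z)\,m_y(dt).$$
Moreover, $\nabla_2^BL(y,f(x))(z)\ge s(x,y)z$, with equality if $m_y(\{f(x)\})=0$ or $z=0$. Therefore
$$q_\varepsilon(h)\ge\int\Delta(r,h(x))\,dM_\varepsilon(x,r),\quad\text{with equality if } M(\{t=f(x),\,h(x)\neq0\})=0.\tag{10}$$

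The following lemma is the standard passage from epi-convergence to convergence of minimizers, compare Do (1992) and Adly and Bourdin (2018).

**Lemma 7** *Assume that $(V,\nu)$ has the following two properties.*

*(C1) If $\varepsilon_n\downarrow0$, $h_n\to h$ weakly in $\mathcal H$, and $q_{\varepsilon_n}(h_n)$ is bounded, then $h\in V$ and $\frac12\int h^2d\nu\le\liminf q_{\varepsilon_n}(h_n)$.*

*(C2) For each $h$ in a dense subset of $V$ there are $h_\varepsilon\to h$ in $\mathcal H$ with $\limsup q_\varepsilon(h_\varepsilon)\le\frac12\int h^2d\nu$.*

*Then the SVM has a full BIF with Hessian $(V,\nu)$, and its norm is at most $\lambda^{-1}|L|_1\|k\|_\infty$. Furthermore, the minimizers of $J_\varepsilon(h)-\mathbb E_{\mathrm P}h(X)$ converge in $\mathcal H$ to $S^{-1}\mathbb E_{\mathrm P}\Phi(X)$.*

**Proof.** Substituting $f+\varepsilon h$ into the contaminated objective shows that the quotient $g_\varepsilon$ in (2) minimizes
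$$I_\varepsilon(h):=\lambda\|h\|^2+(1-\varepsilon)q_\varepsilon(h)+l_\varepsilon(h),\qquad l_\varepsilon(h):=2\lambda\langle f,h\rangle+\frac{\mathcal R_{\mathrm Q}(f+\varepsilon h)-\mathcal R_{\mathrm Q}(f)}\varepsilon .$$
By (9),
$$|l_\varepsilon(h)-l_\varepsilon(g)|\le\int|h-g|\,d\sigma,\qquad\sigma:=|L|_1(\mathrm P_X+\mathrm Q_X).\tag{11}$$
By dominated convergence, $l_\varepsilon(h)$ tends to the sum $l(h)$ of the last two terms in (4). The function $l$ is convex, positively homogeneous and satisfies (11). So $I(h):=\frac12\langle h,h\rangle_\nu+l(h)$ is continuous on $V$ and has a unique minimizer $h^*$ there.

Since $I_\varepsilon(g_\varepsilon)\le I_\varepsilon(0)=0$, both $\|g_\varepsilon\|$ and $q_\varepsilon(g_\varepsilon)$ stay bounded as $\varepsilon\downarrow0$. Let $g_\varepsilon\to g$ weakly along a sequence. Then $l_\varepsilon(g_\varepsilon)\to l(g)$ by (11). Conditions (C1) and (C2) give $g\in V$ and
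$$I(g)\le\liminf I_\varepsilon(g_\varepsilon)\le\limsup I_\varepsilon(g_\varepsilon)\le I(h^*).$$
Thus $g=h^*$ and $I_\varepsilon(g_\varepsilon)\to I(g)$. Together with (C1) this yields $\limsup\|g_\varepsilon\|\le\|g\|$. Hence $g_\varepsilon\to h^*$ in norm.

Minimality of $h^*$ along its own ray gives
$$2\lambda\|h^*\|^2\le\langle h^*,h^*\rangle_\nu=-l(h^*)\le2|L|_1\|k\|_\infty\|h^*\|,$$
which is the norm bound. For the last assertion, repeat the argument with $l_\varepsilon(h)=-\mathbb E_{\mathrm P}h(X)$ and without the factor $1-\varepsilon$. ∎

#### A.1.2 Differentiating a measure across moving graphs

Let $M$ be any finite Borel measure on $\mathcal X\times\mathbb R$, and let $u,v\in\mathcal H$. Let $\nu$ be a measure which is concentrated on $\{v\ne0\}$ and finite on each set $\{|v|\ge\delta\}$, $\delta>0$. We call $\nu$ the *trace of $M$ on $u$ relative to $v$* if
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int\Psi\Big(x,\frac{t-u(x)}\varepsilon\Big)dM(x,t)=\iint\Psi(x,r)\,dr\,d\nu(x)\tag{12}$$
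for every bounded Borel function $\Psi$ which is continuous where $r\neq0$ and vanishes outside some set $\{|v|\ge\delta\}\times[-c,c]$.

**Lemma 8** *Let $\theta\mapsto u_\theta\in\mathcal H$ be continuous and almost everywhere differentiable on an open interval. Then, for almost every $\theta$, $M$ has a trace on $u_\theta$ relative to $\dot u_\theta$.*

**Proof.** It suffices to treat the region where $\dot u_\theta>0$. The other region is handled by reversing $\theta$.

*Step 1: the null set.* The space $\mathcal H$ is separable. Consider the countably many open sets $O=\{g>c\}$, with $g$ in a countable dense subset of $\mathcal H$ and $c$ rational. For such an $O$ and rational $\alpha<\beta$ in the parameter interval, let
$$E:=\{\theta\in[\alpha,\beta]:u_{\theta'}\ge u_\theta\text{ on }O\text{ for all }\theta'\in[\theta,\beta]\}.$$
This set is closed. For a bounded Borel function $\varphi\ge0$,
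$$\Gamma_\varphi(\theta):=\int_{O\times\mathbb R}\varphi(x)\mathbf 1\{t\le u_\theta(x)\}\,dM(x,t)$$
is nondecreasing on $E$. Extend it from $E$ to a nondecreasing function on $\mathbb R$ with values in $[0,\int\varphi\,dM]$.

Let $\varphi$ range over the constant $1$, the functions $\varphi_n:=\mathbf 1\{\|x\|_2>n\}$, and a countable uniformly dense set of nonnegative functions in $C_c(\mathcal X)$. Almost every $\theta\in E$ is a density point of $E$ at which all these $\Gamma_\varphi$ are differentiable. Since $\int\Gamma_{\varphi_n}'\,d\theta\le\int\varphi_n\,dM\to0$, Fatou's lemma also gives $\liminf_n\Gamma'_{\varphi_n}(\theta)=0$ almost everywhere. We discard the exceptional points of all the sets $E$, and the points where $\dot u_\theta$ does not exist.

*Step 2: a limit measure.* Fix a remaining $\theta$ and $\delta>0$, and write $u=u_\theta$, $v=\dot u_\theta$. Choose $O$ with $\{v\ge\delta\}\subset O\subset\{v\ge\delta/3\}$. The difference quotients of the path converge to $v$ uniformly on $\mathcal X$, so $\theta\in E$ for suitable $\alpha<\theta<\beta$. For $\theta'\in E\setminus\{\theta\}$, the formula
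$$\int\varphi\,d\Lambda_{\theta'}:=\frac{\Gamma_\varphi(\theta')-\Gamma_\varphi(\theta)}{\theta'-\theta}$$
defines a positive measure on $\mathcal X$. By Step 1, as $\theta'\to\theta$ in $E$, these measures have bounded mass, converge vaguely and lose no mass at infinity. Hence they converge weakly to a finite measure $\Lambda$.

*Step 3: all scales.* Let $c>0$ and $0<\eta<1$. As $\theta$ is a density point, there are $\theta_\varepsilon^\pm\in E$ with $(\theta^\pm_\varepsilon-\theta)/\varepsilon\to c(1\pm\eta)$. Since $v\ge\delta/3$ on $O$, we have for small $\varepsilon$
$$u\le u_{\theta_\varepsilon^-}\le u+\varepsilon cv\le u_{\theta^+_\varepsilon}\quad\text{on }O.$$
Let $N_\varepsilon$ be the image of $\varepsilon^{-1}M|_{O\times\mathbb R}$ under $(x,t)\mapsto(x,(t-u(x))/(\varepsilon v(x)))$. Letting first $\varepsilon\downarrow0$ and then $\eta\downarrow0$, we obtain for bounded continuous $\varphi\ge0$
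$$\int\varphi(x)\mathbf 1_{(0,c]}(r)\,dN_\varepsilon\to c\int\varphi\,d\Lambda .$$
Parameters to the left of $\theta$ give the same limit for $(-c,0]$. Products of bounded continuous functions determine weak convergence. So the restriction of $N_\varepsilon$ to each $\mathcal X\times(-c,c]$ converges weakly to that of $\Lambda\otimes dr$.

Let $\Psi$ be a test function as in (12) which vanishes where $v<\delta$. The function $\Psi(x,rv(x))$ is bounded, vanishes for large $|r|$, and is continuous outside the $\Lambda\otimes dr$-null set $\{r=0\}$. Integrating it against $N_\varepsilon$ gives (12) with $d\nu=v^{-1}d\Lambda$. These limits determine the measure on the open set $\{v>\delta\}$. Hence the measures obtained for different $\delta$ are consistent and define $\nu$ on $\{v>0\}$. ∎

We record three consequences of (12) for $u=f$. Testing with $\mathbf 1\{|v|\ge\delta,\,r=0\}$ gives
$$M(\{t=f(x),\ v(x)\ne0\})=0.\tag{13}$$
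Let $\chi:\mathcal X\to[0,1]$ be continuous and vanish on some set $\{|v|<\delta\}$. If $h_\varepsilon\to h\in\mathcal H$ uniformly on $\{\chi>0\}$, the Lipschitz property of $\Delta$ gives
$$\int\chi(x)\Delta(r,h_\varepsilon(x))\,dM_\varepsilon\to\tfrac12\int\chi h^2\,d\nu.\tag{14}$$
Finally, let compactly supported functions $\chi$ increase to $\mathbf 1\{v\ne0\}$. Then, whenever $\varepsilon_n\downarrow0$ and $h_n\to h$ weakly,
$$\liminf_n\int\Delta(r,h_n(x))\,dM_{\varepsilon_n}\ge\tfrac12\int h^2\,d\nu.\tag{15}$$
Below we use the cutoff $\chi_\delta(v):=\min\{1,(|v|/\delta-1)^+\}$, which equals $1$ where $|v|\ge2\delta$.

#### A.1.3 Comparison arguments for M-kernels

Let $k$ be an M-kernel. Then $\mathcal H$ is closed under pointwise minima $\wedge$ and maxima $\vee$. Polarization and the parallelogram law give
$$\langle g^+,g^-\rangle\le0,\qquad\|g^\pm\|\le\|g\|,\qquad\|g\wedge h\|^2+\|g\vee h\|^2\le\|g\|^2+\|h\|^2.\tag{16}$$
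Since $\mathcal R_{\mathrm P}(g\wedge h)+\mathcal R_{\mathrm P}(g\vee h)=\mathcal R_{\mathrm P}(g)+\mathcal R_{\mathrm P}(h)$, it follows that
$$F(g\wedge h)+F(g\vee h)\le F(g)+F(h),\tag{17}$$
and the same holds for $J_\varepsilon$. Let $\Sigma$ be the support of $\mathrm P_X$.

**Lemma 9** *Let $k$ be an M-kernel, let $M=\sum_jM^j$ be a finite sum of positive measures, and let $\mu$ be a finite measure whose support contains $\Sigma$. For each $j$, assume that there are nonnegative $v^j_\varepsilon\in\mathcal H$, $\varepsilon\neq0$, which converge in $\mathcal H$ to some $v^j$ as $\varepsilon\to0$ and satisfy:*

*(B1) $F(f+\varepsilon v_\varepsilon^j+w)\ge F(f+\varepsilon v^j_\varepsilon)+\varepsilon\int w\,d\mu$ for all $w\in\mathcal H$ with $\varepsilon w\ge0$.*

*(B2) $M^j$ has a trace $\nu^j$ on $f$ relative to $v^j$.*

*(B3) $M^j(\{f(x)-\varepsilon v^j_{-\varepsilon}(x)<t<f(x)+\varepsilon v^j_\varepsilon(x)\})=O(\varepsilon)$ as $\varepsilon\downarrow0$.*

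*Then (C1) and (C2) hold for $\nu=\sum_j\nu^j$ and a space $V$ which is closed under absolute values.*

**Proof.** Put $v:=\min_jv^j$. Let $V$ be the closure in $\mathcal H\cap L_2(\nu)$ of the linear space
$$V_0:=\{h\in\mathcal H\cap L_2(\nu):|h|\le Nv\text{ on }\Sigma\text{ for some }N\in\mathbb N\}.$$
Taking absolute values preserves $V_0$ and does not increase $\langle h,h\rangle_\nu$. Hence it preserves $V$.

*Proof of (C1).* The inequality follows from (10) and (15). In particular $h\in L_2(\nu)$. It remains to show $h\in V$.

Let $J_{\varepsilon_n}(h_n)\le C$. Fix $j$ and $N$, and put $b_n:=Nv^j_{N\varepsilon_n}$. Condition (B1), with $N\varepsilon_n$ in place of $\varepsilon$ and $w=\varepsilon_n(h_n-b_n)^+$, gives
$$J_{\varepsilon_n}(h_n\vee b_n)\ge J_{\varepsilon_n}(b_n)+N\int(h_n-b_n)^+d\mu.$$
By (17) it follows that $J_{\varepsilon_n}(h_n\wedge b_n)+N\int(h_n-b_n)^+d\mu\le C$. We use $q_{\varepsilon_n}\ge0$ and let $n\to\infty$ to obtain
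$$\lambda\|h\wedge Nv^j\|^2+N\int(h-Nv^j)^+d\mu\le C\qquad\text{for all }N.\tag{18}$$
Condition (B1) with $-N\varepsilon_n$ gives (18) for $-h$ in the same way.

As $N\to\infty$, the sequence $h\wedge Nv^j$ is bounded in $\mathcal H$ and converges pointwise to $h-h^+\mathbf 1\{v^j=0\}$. So $h^+\mathbf 1\{v^j=0\}$ belongs to $\mathcal H$ and is therefore continuous. By (18) its $\mu$-integral is zero, so it vanishes on $\Sigma$. The same holds for $h^-$. Thus $h=0$ on $\Sigma\cap\{v=0\}$.

The functions $(h^+\wedge Nv)-(h^-\wedge Nv)$ belong to $V_0$. They are bounded in $\mathcal H$ by (16) and (18), and they are dominated by $|h|\in L_2(\nu)$. Hence their pointwise limit $h\mathbf 1\{v>0\}$ lies in $V$. The remainder $h\mathbf 1\{v=0\}$ lies in $\mathcal H\cap L_2(\nu)$ and vanishes on $\Sigma$, so it lies in $V_0$. This proves $h\in V$.

*Proof of (C2).* Let $h\in V_0$ with $|h|\le Nv$ on $\Sigma$. Define
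$$e_\varepsilon:=N\sum_j\big(|v^j-v^j_{N\varepsilon}|+|v^j-v^j_{-N\varepsilon}|\big),\qquad h_\varepsilon:=(h^+-e_\varepsilon)^+-(h^--e_\varepsilon)^+ .$$
Then $\|e_\varepsilon\|\to0$. The functions $(h^\pm-e_\varepsilon)^+$ converge pointwise to $h^\pm$, and their norms are at most $\|h^\pm\|+o(1)$. Hence $h_\varepsilon\to h$ in $\mathcal H$. Since $|h_\varepsilon|=(|h|-e_\varepsilon)^+$, we have for every $j$
$$|h_\varepsilon|\le N\min\{v^j,\,v^j_{N\varepsilon},\,v^j_{-N\varepsilon}\}\quad\text{on }\Sigma.\tag{19}$$

Each $M^j$ is concentrated on $\Sigma\times\mathbb R$. By (13) and (19), equality holds in (10) for $h_\varepsilon$. We split the integral with respect to $M^j_\varepsilon$ using $\chi=\chi_\delta(v^j)$. By (14), the part with weight $\chi$ has a limit which is at most $\frac12\int h^2d\nu^j$. By (19), the other part is at most
$$2N\delta\,\varepsilon^{-1}M^j\big(\{f-N\varepsilon v^j_{-N\varepsilon}<t<f+N\varepsilon v^j_{N\varepsilon}\}\big).$$
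By (B3), its upper limit is at most $C'N^2\delta$ with $C'$ independent of $\delta$. Letting $\delta\downarrow0$ proves (C2). ∎

#### A.1.4 The theorems

**Proof of Theorem 2.** *Differentiability of the path.* Let $F_\theta$ be the objective (1) for the parameter $\theta$. Strong convexity gives $F_\theta(f_{\theta'})\ge F_\theta(f_\theta)+\lambda\|f_{\theta'}-f_\theta\|^2$. We add the inequality with $\theta$ and $\theta'$ exchanged. For (F1) and (F3), respectively, this yields
$$2\lambda\|f_{\theta'}-f_\theta\|\le\|k\|_\infty|\theta'-\theta|,\qquad(\theta+\theta')\|f_{\theta'}-f_\theta\|\le(\|f_\theta\|+\|f_{\theta'}\|)\,|\theta'-\theta|.$$
In view of (9), both paths are locally Lipschitz continuous.

For (F2), the function $\mathbb E_{\mathrm P}[L_\theta(Y,g(X))-L_0(Y,0)]+\lambda\|g\|^2$ is jointly convex in $(g,\theta)$. So its minimum $W(\theta)$ over $g$ is convex. Let $W'$ be the right derivative. Inserting $(f_\theta+f_{\theta'})/2$ at the midpoint of $\theta<\theta'$ gives
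$$\frac\lambda4\|f_{\theta'}-f_\theta\|^2\le\frac{W(\theta)+W(\theta')}2-W\Big(\frac{\theta+\theta'}2\Big)\le\frac{\theta'-\theta}4\big(W'(\theta')-W'(\theta)\big).$$
By the Cauchy–Schwarz inequality, the path is locally absolutely continuous. Such paths in a Hilbert space are differentiable almost everywhere.

*Part 3.* The measure $M$ does not depend on $\theta$. By Lemma 8, for almost every $\theta$ it has a trace $\nu$ on $f=f_\theta$ relative to $v=\dot f_\theta$. Assume (6), and let $\omega(\delta)$ be the upper limit appearing there. Then (12) gives $2\nu(\{|v|<\delta\})\le\omega(\delta)$, so $\nu$ is finite. Condition (C1) with $V=\mathcal H$ follows from (10) and (15).

By (6) and (13), the graph of $f$ is an $M$-null set, so equality holds in (10). Splitting the integral with $\chi_\delta(v)$ and using (14) gives
$$\limsup_{\varepsilon\downarrow0} q_\varepsilon(h)\le\tfrac12\int h^2d\nu+\|h\|_\infty^2\,\omega(2\delta).$$
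Letting $\delta\downarrow0$ proves (C2) with $h_\varepsilon=h$. Now Lemma 7 applies.

*Part 1.* We use Lemma 9 with a single summand, $\mu=\mathrm P_X$ and $v_\varepsilon=(f_{\theta+\varepsilon}-f_\theta)/\varepsilon$. Condition (B1) holds for all $\theta$ and $\varepsilon$, since $f_{\theta+\varepsilon}$ minimizes $F_\theta(g)-\varepsilon\int g\,d\mathrm P_X$.

Condition (B1) implies $v_\varepsilon\ge0$. Indeed, let $\varepsilon>0$ and $g=f+\varepsilon v_\varepsilon$. Then $F(f\vee g)\ge F(g)$ by (B1), so $F(f\wedge g)\le F(f)$ by (17). Uniqueness of the minimizer gives $g\ge f$. The case $\varepsilon<0$ is symmetric.

Consequently, $\theta\mapsto M(\{t\le f_\theta(x)\})$ is monotone, and (B3) holds wherever this function is differentiable. Condition (B2) holds almost everywhere by Lemma 8. Lemmas 9 and 7 give the full BIF.

To prove (5), let $h$ be the BIF, let $\sigma$ be as in (11) for the loss $L_\theta$, and put
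$$b:=S^{-1}\int\Phi\,d\sigma,\qquad w:=(h-b)^+\in V.$$
Minimality of $h$ in the direction $-w$ and (11) give $\langle h,w\rangle_\nu\le\int w\,d\sigma=\langle b,w\rangle_\nu$. By (16),
$$\langle w,w\rangle_\nu\le\langle h-b,w\rangle_\nu\le0 .$$
Thus $h\le b$, and in the same way $-h\le b$. The function $v_\varepsilon$ minimizes $J_\varepsilon(g)-\mathbb E_{\mathrm P}g(X)$, so Lemma 7 shows $\dot f_\theta=S^{-1}\mathbb E_{\mathrm P}\Phi(X)$. Therefore
$$\int|h|\,d\mathrm P_X\le\int b\,d\mathrm P_X=\langle\dot f_\theta,b\rangle_\nu=\int\dot f_\theta\,d\sigma,$$
which is (5).

*Part 2.* Here $1\in\mathcal H$ and $\langle1,w\rangle=\int w\,d\rho$. Put $\mu=2\lambda\rho$ and
$$v_\varepsilon^1:=1+\frac{f_{\theta+\varepsilon}-f_\theta}\varepsilon,\qquad v^2_\varepsilon:=1+\frac{f_{\theta-\varepsilon}-f_\theta}\varepsilon .$$
Then $f_\theta+\varepsilon v^j_\varepsilon=f_{\theta'}+\varepsilon$ with $\theta'=\theta\pm\varepsilon$. In passing from $L_{\theta'}(y,t)$ to $L_\theta(y,t+\varepsilon)$, the argument of one of $\ell_1,\ell_2$ is unchanged and the other is shifted by $2\varepsilon$. By convexity, for $\varepsilon z\ge0$,
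$$L_\theta(y,t+\varepsilon+z)-L_\theta(y,t+\varepsilon)\ge L_{\theta'}(y,t+z)-L_{\theta'}(y,t).$$
Hence, for $\varepsilon w\ge0$,
$$F_\theta(f_{\theta'}+\varepsilon+w)-F_\theta(f_{\theta'}+\varepsilon)\ge F_{\theta'}(f_{\theta'}+w)-F_{\theta'}(f_{\theta'})+2\lambda\varepsilon\langle1,w\rangle\ge\varepsilon\int w\,d\mu .$$
This is (B1). As in part 1, it implies $v^j_\varepsilon\ge0$. So $u^1_\theta:=f_\theta+\theta$ is nondecreasing and $u^2_\theta:=f_\theta-\theta$ is nonincreasing in $\theta$. Their derivatives are $v^1$ and $-v^2$.

Let $\tilde M^j$ be the curvature measure of $\ell_j$. The curvature measure of $L_\theta$ is $M^1+M^2$, where $M^1$ and $M^2$ are the translates of $\tilde M^1$ by $-\theta$ and of $\tilde M^2$ by $\theta$ in the variable $t$. Lemma 8, applied to $\tilde M^j$ and $u^j_\theta$, gives (B2) for almost every $\theta$. The mass in (B3) is the $\tilde M^j$-mass strictly between the graphs of $u^j_{\theta-\varepsilon}$ and $u^j_{\theta+\varepsilon}$. It is $O(\varepsilon)$ wherever the monotone function $\theta\mapsto\tilde M^j(\{t\le u^j_\theta(x)\})$ is differentiable. Lemmas 9 and 7 complete the proof. ∎

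For a finite set $A\subset\mathcal X$, possibly empty, let $\Phi_A(x)$ be the projection of $\Phi(x)$ onto the orthogonal complement of $\Phi(A)$. Put $k_A(x,x'):=\langle\Phi_A(x),\Phi_A(x')\rangle$. The next lemma is a version of the classical M-matrix criterion which allows singular Gram matrices.

**Lemma 10** *If $k_A\ge0$ for every finite $A$, then $k$ is an M-kernel.*

**Proof.** Let $h\in\mathcal H$ and let $Z\subset\mathcal X$ be finite. Choose $Z_0=\{x_1,\dots,x_n\}\subset Z$ such that $\Phi(Z_0)$ is a basis of the span of $\Phi(Z)$, and let $K$ be its Gram matrix.

For $i\neq j$ and $A=Z_0\setminus\{x_i,x_j\}$, the matrix of $k_A$ on $\{x_i,x_j\}$ is a Schur complement. Its inverse is the corresponding $2\times2$ submatrix of $K^{-1}$. Hence $(K^{-1})_{ij}\le0$. With $z=(h(x_i))_i$, the interpolant $g$ of $|z|$ with minimal norm therefore satisfies
$$\|g\|^2=|z|^{\top}K^{-1}|z|\le z^{\top}K^{-1}z\le\|h\|^2 .$$

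Let $x\in Z$ and $\Phi(x)=\sum_ic_i\Phi(x_i)$. For $A=Z_0\setminus\{x_i\}$ we have $k_A(x,x_i)=c_ik_A(x_i,x_i)$, so $c_i\ge0$. Suppose that $c_i,c_j>0$ with $i\ne j$, and take $A=\{x\}\cup(Z_0\setminus\{x_i,x_j\})$. Then $c_i\Phi_A(x_i)+c_j\Phi_A(x_j)=0$. The two vectors are not both zero, because $\Phi(A)$ spans at most $n-1$ dimensions. This gives $k_A(x_i,x_j)<0$, a contradiction. So at most one $c_i$ is nonzero, and $g=|h|$ on $Z$.

Let $Z$ increase to a countable dense set. A weak cluster point of the functions $g$ has norm at most $\|h\|$, and it equals $|h|$ by continuity. ∎

**Proof of Theorem 3.** Up to a term which is free of $t$, the pinball losses form the family (F1) with $L(y,t)=(t-y)^+$ and $\theta=\tau$. So statement 1 implies statement 2 by Theorem 2.

Now suppose that $k$ is not an M-kernel. By Lemma 10 there are $A=\{z_1,\dots,z_n\}$ and $x_1,x_2$ such that $\kappa_{ij}:=k_A(x_i,x_j)$ satisfies $\kappa_{12}<0$. Then $\kappa_{11}>0$. Write $\Phi_A(x_j)=\Phi(x_j)+\sum_ic_{ij}\Phi(z_i)$, and choose $p_1,p_2>0$ with
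$$p_1\kappa_{11}+p_2\kappa_{12}=0.\tag{20}$$
If $A$ is empty, normalize so that $p_1+p_2=1$. Otherwise put $p_0:=(1-p_1-p_2)/n$, and take $p_1,p_2$ so small that $|p_1c_{i1}+p_2c_{i2}|<\delta p_0$ for all $i$.

The function $G(u):=u(1+\frac12\sin\log u)$ increases on $(0,1]$ from $0$ to $1$. It is thus a continuous distribution function, and we write $G$ for the distribution as well. With $y^*>\|k\|_\infty^2/(2\delta)$, define
$$\mathrm P:=p_1\,\delta_{x_1}\otimes G+p_2\,\delta_{(x_2,y^*)}+\sum_ip_0\,\delta_{(z_i,0)},\qquad \mathrm Q:=\delta_{(x_1,y^*)} .$$
Fix $\tau\in(0,1-\delta]$ and $\lambda\ge\delta$. Let $u_\varepsilon\ge0$ be the unique solution of
$$2\lambda u/\kappa_{11}+(1-\varepsilon)p_1G(u)=\varepsilon\tau .\tag{21}$$
It is continuous in $\varepsilon\in[0,1)$, positive for $\varepsilon>0$, and $u_0=0$. Put
$$\alpha_1:=(1-\varepsilon)p_1(\tau-G(u_\varepsilon))+\varepsilon\tau,\qquad\alpha_2:=(1-\varepsilon)p_2\tau,\qquad g_\varepsilon:=\frac{\alpha_1\Phi_A(x_1)+\alpha_2\Phi_A(x_2)}{2\lambda}.$$

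We claim that $g_\varepsilon=T((1-\varepsilon)\mathrm P+\varepsilon\mathrm Q)$ for small $\varepsilon\ge0$. We have $g_\varepsilon(z_i)=0$, and $g_\varepsilon(x_1)=u_\varepsilon$ by (20) and (21). Since $|\alpha_1|+|\alpha_2|\le1$, we also have $\|g_\varepsilon\|_\infty<y^*$. At $g_\varepsilon$, the terms of the contaminated risk belonging to $x_1$ and $x_2$ therefore have derivatives $-\alpha_1$ and $-\alpha_2$ with respect to the fitted values. The term belonging to $z_i$ has the subdifferential $(1-\varepsilon)p_0[-\tau,1-\tau]$. Moreover,
$$2\lambda g_\varepsilon=\alpha_1\Phi(x_1)+\alpha_2\Phi(x_2)+\sum_i\beta_i\Phi(z_i),\qquad\beta_i:=\alpha_1c_{i1}+\alpha_2c_{i2}.$$
So $g_\varepsilon$ is optimal as soon as $|\beta_i|\le(1-\varepsilon)p_0\min\{\tau,1-\tau\}$ for all $i$. At $\varepsilon=0$ this holds strictly, because $|\beta_i|<\tau\delta p_0$. The claim follows by continuity.

By (21), the value of the quotient (2) at $x_1$ is
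$$\frac{u_\varepsilon}\varepsilon=\frac{\tau}{2\lambda/\kappa_{11}+(1-\varepsilon)p_1(1+\frac12\sin\log u_\varepsilon)} .$$
As $\log u_\varepsilon$ tends continuously to $-\infty$, this has no limit. ∎

**Proof of Remark 4.** (i) A selection of subgradients which is continuous at $f$ makes $F$ differentiable there, so the selection vanishes at $f$. Integrating it along rays gives $q_\varepsilon(h)\to\frac12\int h^2d\nu$ uniformly on bounded subsets of $\mathcal H$. This implies (C1) and (C2) with $V=\mathcal H$, and Lemma 7 applies.

(ii) Choose $x$ with $k(x,x)>0$. Let $\mathrm P=\delta_x\otimes(\tau\delta_{-1}+(1-\tau)G)$ and $\mathrm Q=\delta_{(x,1)}$. For small $\varepsilon$, the fitted value at $x$ solves (21) with $\kappa_{11}=k(x,x)$ and $p_1=1-\tau$. So the quotient again has no limit. ∎

### A.2 Calculations for the Results in Section 3

**Proof of Corollary 5.** On $\mathbb R$, the Hilbert space of the Laplace kernel is $W^{1,2}(\mathbb R)$ with
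$$\|g\|^2=\frac1{2\gamma}\int\big(g^2+\gamma^2(g')^2\big)\,dx.$$
On $\mathcal X$, the norm is that of the minimal extension. Hence neither taking absolute values nor clipping to $[-b,b]$ increases the norm. In particular $k$ is an M-kernel, and part 1 of Theorem 2 applies.

If $|Y|\le b$, clipping does not increase the pinball risk for any $\tau\in[0,1]$, so $|f_\tau|\le b$. Using (5), $|L_\tau|_1\le1$ and the Lipschitz continuity of the path, the left side of (8) is at most
$$\int(f_1-f_0)\,d(\mathrm P_X+\mathrm Q_X)\le4b.$$

For $\mathcal X=[\alpha,\beta]$, direct integration shows $\int k(\cdot,x)\,d\rho(x)\equiv1$ for $\rho=\frac12(\delta_\alpha+\delta_\beta)+\frac1{2\gamma}dx$. So part 2 of Theorem 2 applies. The choice $\ell_1=(y-t)^+$, $\ell_2=(t-y)^+$ gives the $\underline\varepsilon$-insensitive loss with $\underline\varepsilon=\theta>0$.

The choice $\ell_1=\mathbf 1\{y=-1\}\,t^+$, $\ell_2=\mathbf 1\{y=1\}\,(-t)^+$ gives $L_\theta=(\theta-yt)^+$. For $\theta>0$ and every distribution, the SVM for $L_\theta$ with $\lambda=1$ equals $\theta$ times the hinge SVM with $\lambda=\theta$. This rescaling preserves (4) if $\nu$ is replaced by $\theta\nu$. ∎

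**Proof of Corollary 6.** We have $dM=D(x,t)\,dt\,d\mathrm P_X(x)$ and $D(x,t)\le C(x):=2|L|_1c(x)$. The expression under the limits in (6) is at most $2\int_{\{|\dot f_\theta|\le\delta\}}C\,d\mathrm P_X$. Hence (6) follows once we show
$$\mathrm P_X(\{\dot f_\theta=0\})=0\quad\text{whenever }\dot f_\theta\text{ exists}.\tag{22}$$
Let $\eta(x,t):=\int\psi'(t-y)p(y|x)\,dy$. This function is $C(x)$-Lipschitz in $t$. For (F1) and (F3), respectively, (9) reads
$$2\lambda f_\theta=\mathbb E_{\mathrm P}\big(\theta-\eta(X,f_\theta(X))\big)\Phi(X),\qquad 2\theta f_\theta=-\mathbb E_{\mathrm P}\,\eta(X,f_\theta(X))\Phi(X).\tag{23}$$

*Gaussian kernels.* The elements of $\mathcal H$ are restrictions of real analytic functions on $\mathbb R^d$ (Steinwart and Christmann, 2008, Section 4.4). So (22) holds unless $\dot f_\theta$ is the zero element. In that case the terms with $\eta$ in (23) have derivative zero at $\theta$. For (F1) this gives $\mathbb E_{\mathrm P}\Phi(X)=0$, which is impossible since $k>0$. For (F3) it gives $f_\theta=0$. Then $0$ minimizes $\mathcal R_{\mathrm P}$, which was excluded.

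*Matérn kernels.* The operator $\mathcal A:=(1-\gamma^2\sum_i\partial_i^2)^m$ is an isomorphism from $W^{2m,2}(\mathbb R^d)$ onto $L_2(\mathbb R^d)$, and its inverse is integration against $k$. By (23), the quotients $v_\varepsilon=(f_{\theta+\varepsilon}-f_\theta)/\varepsilon$ satisfy
$$2\lambda\mathcal Av_\varepsilon=(1-z_\varepsilon)\pi,\qquad|z_\varepsilon|\le\|C\|_\infty|v_\varepsilon| .$$
Hence they are bounded in $W^{2m,2}$ and converge weakly there to $\dot f_\theta$. On $Z:=\{\dot f_\theta=0\}$ we have $z_\varepsilon\to0$ uniformly, so $2\lambda\mathcal A\dot f_\theta=\pi$ almost everywhere on $Z$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this $2m$ times gives $\mathcal A\dot f_\theta=0$ almost everywhere on $Z$. Thus $\pi=0$ almost everywhere on $Z$, which is (22).

*The Hessian.* Part 3 of Theorem 2 now gives the full BIF, and it remains to identify $\nu$. For each $x$, the points which are not Lebesgue points of $D(x,\cdot)$ form a null set. The derivative of the locally Lipschitz function $\theta\mapsto f_\theta(x)$ vanishes almost everywhere on the preimage of a null set. By Fubini's theorem and (22), for almost every $\theta$, the value $f_\theta(x)$ is therefore a Lebesgue point of $D(x,\cdot)$ for $\mathrm P_X$-almost every $x$. Dominated convergence in (12) gives $d\nu=D(x,f_\theta(x))\,d\mathrm P_X$. ∎
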